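# Nonparametric binary regression with optimally chosen covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response depends on a real covariate through an unknown function $f$. The prior is the logistic transform of a smooth stationary Gaussian process, for instance squared exponential or Matérn of order above 1. With random covariates, such a prior is consistent at every $f$. We show that consistency is lost when the covariates are chosen to maximize the expected gain in information. If $0<f<1$ on $[0,1]$, and $f$ jumps from near 0 to near 1 at some point, then with positive probability the design collapses onto that point and the posterior converges to a 0–1 step, whatever $f$ does elsewhere. For the squared exponential prior on two disjoint intervals, there is also inconsistency at a uniformly dense set of real-analytic $f$ with $0<f<1$, if the experiment opens with a large enough random sample. Randomizing the $n$th covariate with probability $n^{-\delta}$ does not prevent this second failure. Randomizing with a fixed positive probability gives consistency at every continuous $f$.

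## 1. Introduction

Let the covariate space $\mathcal X\subset[0,1]$ be a finite union of nondegenerate closed intervals, with uniform distribution $\mu$. Let $f:\mathcal X\to[0,1]$ be measurable. An experimenter chooses covariates $x_1,x_2,\dots$, each in the light of the earlier data, and observes responses $y_i\in\{0,1\}$. The model is this:

(1.1) Given $x_n$ and the past, $y_n=1$ with probability $f(x_n)$.

Diaconis and Freedman [8], [9] found that the consistency of a Bayes estimate can turn on the sampling plan. For some of their hierarchical priors, random covariates give consistency at $f\equiv1/2$ and balanced covariates do not. A Bayesian, however, has a plan of his own, which is to observe where he expects to learn the most. Our question is whether that plan is safe with a prior that never fails under random sampling.

The priors are those of Gaussian process classification. Let $\sigma(t)=1/(1+e^{-t})$. The prior $\pi$ is the law of $h=\sigma(g)$, where $g$ is a centered Gaussian process with covariance $k(x-z)$. We assume throughout:

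(1.2) The function $k$ has a positive spectral density, $k''$ exists and is locally Hölder continuous, and $k'(u)<0$ for $u>0$.

This covers the Matérn kernels of order greater than 1. It also covers the squared exponential kernel $k(u)=\tau^2\exp(-u^2/2\rho^2)$, for all $\tau,\rho>0$.

Write $E_n$ and $\operatorname{Var}_n$ for posterior mean and variance at stage $n$, that is, after $n$ observations. Call $\pi$ *consistent at* $f$ if $E_n\|h-f\|_1\to0$ almost surely under (1.1). The norm is that of $L_1(\mu)$.

Let $\mathrm{KL}(p,q)$ be the Kullback–Leibler divergence between Bernoulli laws. The expected information in a response at $x$ is
$$I_n(x)=E_n\,\mathrm{KL}\big(h(x),E_nh(x)\big).$$
Fix $\kappa\in(0,1]$.

(1.3) The *information rule* chooses $x_{n+1}$ so that $I_n(x_{n+1})\ge\kappa\sup_{\mathcal X}I_n$.

Exact maximization is the case $\kappa=1$, and ties may be broken in any measurable way. We allow the rule to be mixed with random sampling.

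(1.4) With probability $p_n$, independently of the past, $x_n$ is drawn from $\mu$. Otherwise it is chosen by the rule (1.3).

The pure rule has $p_n\equiv0$. The first theorem is the benchmark, and the other two are the main results.

**(1.5) THEOREM.** *Assume (1.1)–(1.4).*

(a) *If $p_n\equiv1$, then $\pi$ is consistent at every measurable $f$.*

(b) *If $\liminf n^{-1}\sum_{i\le n}p_i>0$, then $\pi$ is consistent at every continuous $f$.*

**(1.6) THEOREM.** *Assume (1.1)–(1.4), with $\mathcal X=[0,1]$ and $\sum_{i\le n}p_i=o(\sqrt n)$; the pure rule is included. There is an $\eta>0$, depending only on $k$ and $\kappa$, with the following property. Suppose that for some $a\in(0,1)$ and $\delta>0$,*
$$f\le\eta\ \text{ on }(a-\delta,a),\qquad f\ge1-\eta\ \text{ on }(a,a+\delta).$$
*Suppose also that $f<1$ on $[0,a)$ and $f>0$ on $(a,1]$. Then, with positive probability, the covariates chosen by the rule satisfy $|x_n-a|=O(n^{-1/2})$, and*
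$$E_n\|h-1_{(a,1]}\|_1=O(n^{-1/2}).$$
*So $\pi$ is inconsistent at $f$, unless $f=1_{(a,1]}$ almost everywhere.*

Thus any $f$ with $0<f<1$ becomes a point of inconsistency after a change on an arbitrarily short interval. For suitable step functions $f$, the pure rule is almost certain to be almost entirely wrong: see (5.10).

The next theorem needs no jump, and no values of $f$ near 0 or 1.

**(1.7) THEOREM.** *Let $k$ be squared exponential. Let $\mathcal X=A\cup B$, where $A=[0,a]$, $B=[b,1]$ and $0<a<b<1$. There is a family $\mathcal G$ of real-analytic functions, dense in $C(A)$, with the following property.*

*Let $f=\sigma(g_0)$ on $A$ with $g_0\in\mathcal G$, and let $f$ be arbitrary on $B$. Suppose the first $N$ covariates are independent and uniform on $A$. Suppose the later ones follow (1.4), with $\sum_{i\le n}p_i=O(n^{1-\delta})$ for some $\delta>0$. Then, with probability tending to 1 as $N\to\infty$, the rule never chooses a point of $B$, and $E_nh\to1$ uniformly on $B$.*

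A sample from $\mu$ falls entirely in $A$ with positive probability. So, for $f$ as in (1.7) with $f<1$ on $B$, there is inconsistency under two ordinary plans. The first takes a large enough initial sample from $\mu$ and then follows the pure rule. The second is (1.4) with $p_n=n^{-\delta}$, for any $\delta>0$.

The two theorems share a mechanism. The data in one region have a feature that the prior can fit only by making $|g|$ very large elsewhere. The posterior is then nearly sure of the response elsewhere, so the rule sees no reason to look there. Further data in the first region strengthen the error.

The criterion $I_n$ goes back to Lindley [14] and MacKay [15]. Houlsby et al. [12] developed it for Gaussian process classification, with the probit link, under the name BALD. Paninski [17] proved consistency of information-maximizing designs under compactness and regularity conditions. Bect, Bachoc and Ginsbourger [2] proved consistency of related designs for almost all paths of a Gaussian prior; compare (4.1) below. Theorem (1.5a) is essentially known [11], [20], and (1.5b) uses the same standard method. For random covariates, Coram and Lalley [6] extended [9] to random partitions.

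On the negative side, sampling bias is a familiar hazard for heuristic active learning [7], and for Bayesian design in misspecified models [18]. Bickford Smith et al. [3] show that information about parameters can be of little use for prediction. The closest theorem I know is that of Yarotsky [21]: with noiseless observations and the squared exponential kernel, optimization by expected improvement can miss the optimum of a smooth function. Bull [5] gives a failure of that method with estimated hyperparameters. I know of no earlier proof that the information rule can destroy the consistency of a Gaussian process classifier.

The results are for one covariate, the logistic link and fixed hyperparameters. They leave open whether the pure rule is consistent at every continuous $f$ on a single interval.

Section 2 describes the posterior, up to constant factors, for arbitrary data. Section 3 collects further estimates. Sections 4, 5 and 6 prove the three theorems in turn.

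## 2. Computing the posterior

Let $H$ be the reproducing kernel Hilbert space of $k$ on the line. Put $k_x=k(\cdot-x)$, so that $\langle u,k_x\rangle=u(x)$. For $u\in H$, let $\langle g,u\rangle$ be the associated Gaussian variable. It is linear in $u$, has prior variance $\|u\|^2$, and equals $g(x)$ when $u=k_x$. Because the spectral density is positive, $H$ is dense in $C[0,1]$, and $g$ has full support there.

Unless otherwise stated, $c$ and $C$ are positive constants depending only on $k$ and $\kappa$. They may change from line to line. The symbol $\asymp$ means equality up to such factors.

Put $s_i=2y_i-1$ and $\ell(t)=-\log\sigma(t)$. The sampling plan cancels from Bayes' formula. On any finite-dimensional subspace of $H$ containing the $k_{x_i}$, the projection of $g$ has posterior density proportional to $e^{-U}$, where
$$U(u)=\tfrac12\|u\|^2+\sum_{i\le n}\ell(s_iu(x_i)).$$
Define
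$$m(x)=E_ng(x),\quad w(x)=e^{-|m(x)|},\quad t_i=s_im(x_i),\quad r_i=E_n\sigma(-s_ig(x_i)),\tag{2.1}$$
and $w_i=w(x_i)$. All of these depend on $n$, and we write $m_n$ when necessary.

For positive weights $\omega_i$, put $T_\omega=\mathrm{Id}+\sum\omega_i\,k_{x_i}\otimes k_{x_i}$ and $Q_\omega(u)=\langle u,T_\omega^{-1}u\rangle$. By linear algebra,
$$Q_\omega(u)=\max_{v\ne0}\frac{\langle u,v\rangle^2}{\|v\|^2+\sum\omega_iv(x_i)^2}
=\min_{\alpha\in\mathbb R^n}\Big\{\Big\|u-\sum\alpha_ik_{x_i}\Big\|^2+\sum\frac{\alpha_i^2}{\omega_i}\Big\}.\tag{2.2}$$
The Hessian of $U$ at $g$ is $T_\omega$ with $\omega_i=\sigma'(g(x_i))$. Note that $e^{-|t|}/4\le\sigma'(t)\le e^{-|t|}$.

We use the Brascamp–Lieb inequality [4]. Under a density proportional to $e^{-U}$, with $U''$ positive definite, the variance of $\langle\cdot,u\rangle$ is at most the expectation of $\langle u,(U'')^{-1}u\rangle$.

**(2.3) LEMMA.** *For arbitrary data, and with $Z=g(x)-m(x)$:*

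(a) $m=\sum s_ir_ik_{x_i}$, *and* $s_ir_i=y_i-E_nh(x_i)$.

(b) $\operatorname{Var}_n\langle g,u\rangle\le\|u\|^2$, $\ E_ne^{2|Z|}\le C$, $\ E_nZ^4\le C(E_nZ^2)^2$, *and* $E_nZ^2e^{|Z|}\le CE_nZ^2$.

(c) $E_n\sigma(\pm g(x))\asymp\sigma(\pm m(x))$. *In particular, $r_i\asymp\sigma(-t_i)$ and $w_i\le Cr_i$.*

(d) $\|m_{n+1}-m_n\|\le C$.

*Proof.* Claim (a) is the identity $E_n\nabla U=0$.

Since $U''\ge\mathrm{Id}$, the variance bound in (b) holds for the posterior and for all its exponential tilts. Hence $E_ne^{\lambda Z}\le\exp(\lambda^2k(0)/2)$. The law of $Z$ is log-concave, which gives the fourth-moment bound. The last bound follows by Cauchy–Schwarz.

For (c), use $e^{-|z|}\le\sigma(t+z)/\sigma(t)\le e^{|z|}$.

For (d), put $Y=\sigma(s_{n+1}g(x_{n+1}))$. Then $\langle m_{n+1}-m_n,u\rangle=\operatorname{Cov}_n(\langle g,u\rangle,Y)/E_nY$. As in (c), $E_nY^2\le C(E_nY)^2$. ∎

**(2.4) LEMMA.** *For arbitrary data,*
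$$\operatorname{Var}_n\langle g,u\rangle\asymp Q_w(u)\qquad\text{and}\qquad I_n(x)\asymp w(x)\operatorname{Var}_ng(x).$$
*In particular, $c/(n+1)\le\operatorname{Var}_ng(x)\le C$.*

*Proof.* By (2.3b), $E_n\sigma'(g(x_i))\le Cw_i$ and $E_n[1/\sigma'(g(x_i))]\le C/w_i$. The upper bound on the variance follows from Brascamp–Lieb and the minimum in (2.2).

Integration by parts shows that $\langle\nabla U,v\rangle$ has variance $\langle v,E_nU''v\rangle$, and has covariance $\langle u,v\rangle$ with $\langle g,u\rangle$. The lower bound follows from Cauchy–Schwarz and the maximum in (2.2).

Turn to $I_n$, and abbreviate $m=m(x)$. The value $q=E_nh(x)$ minimizes $E_n\mathrm{KL}(h(x),q)$. So Taylor's formula gives
$$I_n(x)\le E_n\mathrm{KL}(\sigma(m+Z),\sigma(m))\le\tfrac12w(x)E_nZ^2e^{|Z|}\le Cw(x)E_nZ^2.$$

For the reverse bound, suppose $m\le0$; the other case is symmetric. Let $Z'$ be an independent copy of $Z$. Since $\mathrm{KL}(p,q)\ge(\sqrt p-\sqrt q)^2$,
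$$I_n(x)\ge\tfrac12E_n\big(\sqrt{\sigma(m+Z)}-\sqrt{\sigma(m+Z')}\big)^2.$$
By the fourth-moment bound, Cauchy–Schwarz and Chebyshev, there is a constant $M$ such that
$$E_n\{(Z-Z')^2;\ |Z|,|Z'|\le M\}\ge E_nZ^2.$$
On $[m-M,m+M]$, the derivative of $\sqrt\sigma$ is at least $c\sqrt{w(x)}$. ∎

## 3. Some estimates

From now on $n\ge3$ and $L=\log n$. Let
$$F_n=-\sum_{i\le n}\log E_{i-1}\sigma(s_ig(x_i))=-\log E_0\exp\Big(-\sum_{i\le n}\ell(s_ig(x_i))\Big)$$
be the accumulated loss of the Bayes forecasts.

**(3.1) LEMMA.** *For arbitrary data, $\|m\|^2+F_n\le C(n\sum r_i)^{1/2}\le Cn$.*

*Proof.* By (2.3a), $\|m\|^2=\sum r_it_i$. If $t_i\ge0$, then $r_it_i+\ell(t_i)\le C\sqrt{r_i}$. Therefore
$$\|m\|^2+\sum_{t_i<0}r_i|t_i|\le C\sum\sqrt{r_i}.$$
If $t_i<0$, then $r_i\ge c$, so $\ell(t_i)\le C(\sqrt{r_i}+r_i|t_i|)$. Thus $\sum\ell(t_i)\le C\sum\sqrt{r_i}$.

Shift the prior by $m$ and apply Jensen's inequality. Since $\ell(t+z)\le\ell(t)e^{|z|}$,
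$$F_n\le\tfrac12\|m\|^2+\sum E_0\,\ell(t_i+s_ig(x_i))\le\tfrac12\|m\|^2+C\sum\ell(t_i).$$
Cauchy–Schwarz completes the proof. ∎

The next two lemmas are needed only for (1.7). In them $k$ is squared exponential, $A=[0,a]$, and constants may depend on $a$.

**(3.2) LEMMA.** (a) *If $0\le\omega_i\le1$, then $\log\det T_\omega\le CL^2$.*

(b) *For $0<\varepsilon<1$ and $u\in H$, $\ \sup_{[0,1]}|u|\le C_\varepsilon(\sup_A|u|)^{1-\varepsilon}\|u\|^\varepsilon$.*

(c) *For $u\in H$, $\ \sup_A|u'|\le CL^2(\sup_A|u|+\|u\|/n)$.*

*Proof.* The functions $\tau e^{-x^2/2\rho^2}(x/\rho)^j/\sqrt{j!}$ form an orthonormal basis of $H$. Hadamard's determinant inequality gives
$$\log\det T_\omega\le\sum_j\log(1+n\tau^2\rho^{-2j}/j!)\le CL^2.$$

The same basis shows that $u$ is entire, with $|u(\zeta)|\le\tau\|u\|\exp(|\zeta|^2/\rho^2)$. For (b), apply the three-circles theorem to $u\big(a/2+a(\zeta+1/\zeta)/4\big)$ on $1\le|\zeta|\le R$, with $R$ large.

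For (c), let $P$ be the Taylor polynomial of $u$ at 0, of degree $d=\lceil2L\rceil$. Cauchy's estimates on $|\zeta|=4$ give $|u-P|+|u'-P'|\le C\|u\|/n$ on $[0,1]$. Now use Markov's inequality, $\sup_A|P'|\le(2d^2/a)\sup_A|P|$. ∎

**(3.3) LEMMA.** *Suppose all the $x_i$ entering $T_\omega$ lie in $A$, and $x,z>a$. Then $\langle k_x,T_\omega^{-1}k_z\rangle\le k(x-z)$.*

*Proof.* We write ridge regression as a determinantal average of interpolations, a known device; see for instance [16].

For a set $S$ of indices, let $D(S)=\det[k(x_i-x_j)]_{i,j\in S}$. Let $D(S;x,z)$ be the determinant with a last row added for $x$ and a last column for $z$. The quantity $\langle k_x,T_\omega^{-1}k_z\rangle$ is the Schur complement of $[k(x_i-x_j)]+\operatorname{diag}(1/\omega_i)$ in the corresponding bordered matrix. Expand both determinants in the entries $1/\omega_i$:
$$\langle k_x,T_\omega^{-1}k_z\rangle=\frac{\sum_SD(S;x,z)\prod_{i\in S}\omega_i}{\sum_SD(S)\prod_{i\in S}\omega_i}.$$
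Sets with a repeated point contribute nothing to either sum.

Suppose then that the points of $S$ are $z_1<\dots<z_d$. Let $K_j$ be the prior covariance given $g(z_1),\dots,g(z_j)$. Then $D(S;x,z)/D(S)=K_d(x,z)$, and
$$K_j(x,z)=K_{j-1}(x,z)-\frac{K_{j-1}(x,z_j)K_{j-1}(z_j,z)}{K_{j-1}(z_j,z_j)}.$$
Each factor in the fraction is a ratio of minors of the kernel, taken at increasing arguments. All such minors of the Gaussian kernel are positive [13]. Hence $K_d(x,z)\le K_0(x,z)=k(x-z)$. ∎

## 4. The proof of Theorem (1.5)

Let $R_n(g)$ be the likelihood ratio of $\sigma(g)$ to $f$. Then $|\log R_n(g)-\log R_n(g')|\le n\|g-g'\|_\infty$. Choose $p>0$ with $\sum_{i\le n}p_i\ge pn$ for large $n$. Fix $\varepsilon\in(0,1)$, and put $\alpha=p\varepsilon^2/2$ and $\beta=\alpha/5$.

There is a continuous $g_1$ for which $\mathrm{KL}(f,\sigma(g_1))$ is at most $\beta$, in $\mu$-mean in case (a) and uniformly in case (b). The increments of $\log R_n(g_1)$ have bounded conditional variances. By the martingale strong law, $\liminf n^{-1}\log R_n(g_1)\ge-\beta$. The uniform ball of radius $\beta$ about $g_1$ has positive prior mass. So, almost surely, $E_0R_n(g)\ge e^{-3\beta n}$ for large $n$.

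The paths of $g$ are Hölder of order $3/4$. By Fernique's theorem, the Hölder ball of radius $C\sqrt n$ has prior mass at least $1-e^{-n}$. By Markov's inequality and Borel–Cantelli, its complement eventually contributes at most $e^{-n/2}$ to $E_0R_n(g)$.

Consider the part of this ball where $\|\sigma(g)-f\|_1\ge\varepsilon$. It contains a uniform $\beta$-net with $\exp(O(n^{2/3}))$ points. The Hellinger affinity of Bernoulli laws $q$ and $q'$ is at most $1-(q-q')^2/2$. So, for $g$ in the net, the expectation of $\sqrt{R_n(g)}$ under (1.1) is at most
$$\prod_{i\le n}(1-p_i\varepsilon^2/2)\le e^{-\alpha n}.$$
Almost surely, then, $R_n\le e^{-\alpha n}$ on the whole net for large $n$. The posterior mass of $\{\|h-f\|_1\ge\varepsilon\}$ is eventually at most $e^{3\beta n}(e^{(\beta-\alpha)n}+e^{-n/2})$, which tends to 0. ∎

**(4.1) Remark.** *The pure rule is consistent at $\pi$-almost every $f$.* The argument is in the spirit of [2]. When $f$ is drawn from $\pi$, the martingale $E_nh$ converges uniformly to a continuous function with values in $(0,1)$. Its increment at $x_{n+1}$ has absolute value at least $\operatorname{Var}_nh(x_{n+1})$, which therefore tends to 0. Also,
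$$2\operatorname{Var}_nh\le I_n\le\frac{\operatorname{Var}_nh}{E_nh\,(1-E_nh)}.$$
By (1.3), $\sup_{\mathcal X}\operatorname{Var}_nh\to0$. So the limit of $E_nh$ is $f$, and consistency follows. The Bayesian thus gives probability 0 to the failures proved below.

## 5. The proof of Theorem (1.6)

Move the origin to $a$, so that $\mathcal X=[-a,1-a]$. Call response $i$ *wrong* if $s_ix_i<0$, and *right* otherwise. Put
$$\Lambda=\Lambda_n=1+\|m_n\|,\qquad D=D_n=\sum\{|x_i|:\ i\le n,\ i\text{ wrong}\}.$$
By (3.1), $\Lambda\le C\sqrt n$. The aim is to show that $\Lambda\ge c\sqrt n$, and that $m$ is close to a multiple of the odd function $\psi=-k'$.

Lemmas (5.3)–(5.9) are deterministic. The constants $c$ and $C$ do not depend on $a$. The meaning of "$n$ large" may depend on $a$, but not on the data.

The map $x\mapsto k_x$ is differentiable in $H$, with derivative $\psi$ at 0. So $\langle u,\psi\rangle=u'(0)$, and $|u|+|u'|\le C\|u\|$. By (1.2), there is a $\beta>0$ such that, for $x,z\in[-1,1]$,
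$$c\le\psi(x)/x\le C,\qquad\|k_x-k_z-(x-z)\psi\|\le C|x-z|(|x|+|z|)^\beta.\tag{5.1}$$
Since $r_i\le Ce^{-t_i}$, we also have
$$r_it_i\le2L\,r_i\,1\{|t_i|\le2L\}+C/n.\tag{5.2}$$

### The shape of the posterior mean

**(5.3) LEMMA.** *If $D\le\Lambda$, then*
$$\sum r_i|x_i|\le C\Lambda,\qquad\Big|\sum s_ir_i\Big|\le C\Lambda,\qquad|m(0)|\le CL.$$

*Proof.* By (2.3a) and (5.1), $m'(0)=\sum s_ir_i\psi(x_i)\ge c\sum r_i|x_i|-CD$. This gives the first bound. The second follows from $m(0)=k(0)\sum s_ir_i+O(\sum r_i|x_i|)$.

Suppose $M=|m(0)|>4L$. If $|x_i|\le cM/\Lambda$, then $|t_i|>2L$. The $r_i$ of the other points sum to at most $C\Lambda^2/M$. Apply (5.2) to $\|m\|^2=\sum r_it_i$, to get $\Lambda^2\le C+CL\Lambda^2/M$. Hence either $M\le CL$, or $\Lambda\le C$. In the latter case $M\le C$. ∎

**(5.4) LEMMA.** *There are constants $\theta\in(0,1)$ and $C_0$ such that, if $D\le\theta\Lambda$ and $\Lambda\ge C_0L$, then $m'(0)\ge c\Lambda$ and*
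$$\frac{m(x)-m(0)}x\ge c\Lambda\quad\text{for }0<|x|\le1.$$

*Proof.* Fix $\varepsilon\in(0,1)$. Call a right response *near* if $|x_i|\le\varepsilon$, and *far* otherwise. Put
$$b=\sum_{\rm near}r_i|x_i|,\qquad v=\Big(\sum_{\rm all}s_ir_i\Big)k_0+\sum_{\rm far}s_ir_i(k_{x_i}-k_0).$$
By (5.1) and (5.3), $m=b\psi+v+e$, where $\|e\|\le C(\varepsilon^\beta+\theta)\Lambda$.

Now $\sum_{\rm far}r_i\le C\Lambda/\varepsilon$. So (5.2) and (5.3) give $\langle v,m\rangle\le C\Lambda L/\varepsilon$. On the other hand, $\langle v,\psi\rangle=\sum_{\rm far}s_ir_i\psi(x_i)\ge0$. Consequently $\|v\|^2\le C\Lambda L/\varepsilon+\|v\|\|e\|$, and
$$\|m-b\psi\|\le C\Lambda\big(\varepsilon^\beta+\theta+(\varepsilon C_0)^{-1/2}\big).$$
Choose $\varepsilon$ and $\theta$ small, and then $C_0$ large. The right side becomes as small a multiple of $\Lambda$ as we please, so $b\ge c\Lambda$. The difference quotient in the lemma is at least $b\psi(x)/x-C\|m-b\psi\|\ge c\Lambda$. ∎

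### Flat stages

We next show that $\Lambda$ is seldom small when all responses are right. The first step is to exclude a posterior that is too sure of itself everywhere.

**(5.5) LEMMA.** *There is a $\gamma\in(0,1/6)$, depending on $k$ and $a$, such that $\max_{\mathcal X}w\ge n^{-1+6\gamma}$ whenever $n$ is large and all $n$ responses are right.*

*Proof.* If not, there is a sequence of such data sets with $n\to\infty$ and $\min_{\mathcal X}|m|\ge(1-o(1))L$. By symmetry, suppose $m>0$ on $\mathcal X$. Since $m(-a)>0$, Lemmas (5.3) and (5.4) show that $\Lambda=O(L)$. Along a subsequence, $m/L$ converges to some $u$, weakly in $H$ and hence uniformly on $\mathcal X$. Thus $u\ge1$ on $\mathcal X$.

Minimize $\iint k(x-z)\,d\nu\,d\nu$ over probabilities $\nu$ on $[0,1-a]$, and rescale the minimizer. This gives $e=\int k_z\,\nu(dz)$ with $e\ge1$ on $[0,1-a]$, and $e=1$ on the support of $\nu$. To the left of that support, $e$ is strictly increasing. So the support contains 0, and $e<1$ on the negative axis. In particular $u\ne e$. Also,
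$$\langle e,u-e\rangle=\int(u-1)\,d\nu\ge0.$$
We reach a contradiction by proving that
$$\langle u,u-e\rangle=\lim L^{-1}\sum s_ir_i(u-e)(x_i)\le0.$$

Failures have $x_i\le0$, so their terms are nonpositive. Successes have $x_i\ge0$, so their terms are at most $r_i(u(x_i)-1)$. Fix $\varepsilon>0$, and let
$$J=\{x\in[0,1-a]:u(x)-1>\varepsilon x\}.$$
Then $\inf_Ju>1$. Otherwise $u(0)=1$ and $u'(0)\ge\varepsilon$, which is impossible at an interior minimum. Eventually, therefore, successes in $J$ have $r_i\le C/n$, and they contribute nothing to the limit. The other successes contribute at most $\varepsilon L^{-1}\sum r_i|x_i|=O(\varepsilon)$. ∎

Fix this $\gamma$.

**(5.6) LEMMA.** *Suppose the first $n$ responses are right. The number of $t<n$ for which $\Lambda_t\le n^\gamma$ and $x_{t+1}$ is chosen by the rule is $o(n)$, uniformly in the data.*

*Proof.* Consider such a stage $t$, large enough for (5.5). Let $w$ attain its maximum $w^*\ge n^{-1+6\gamma}$ at $z$. Take $z'\in\mathcal X$ with $|z'-z|=n^{-\gamma}$. Then $w(z')\asymp w^*$.

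The function $\chi=k_2-k_{-2}$ vanishes at 0, and $\chi'\ge c$ on $[-1,1]$. By (5.3), $\sum w_i\chi(x_i)^2\le Cn^\gamma$. Take $v=\chi$ in (2.2) to get $\operatorname{Var}_t(g(z)-g(z'))\ge cn^{-3\gamma}$. By (2.4),
$$\sup I_t\ge cw^*n^{-3\gamma}.$$

Divide $\mathcal X$ into $\lceil n^{2\gamma}\rceil$ equal cells. On each cell, $w$ varies by a bounded factor. Suppose the cell of $x_{t+1}$ already holds $j\ge1$ covariates. In (2.2), give each of them the coefficient $\alpha_i=1/j$. This yields
$$I_t(x_{t+1})\le C(w^*n^{-4\gamma}+1/j).$$
For large $n$, the rule forces $j\le Cn^{3\gamma}/w^*\le Cn^{1-3\gamma}$. Summing over cells, there are $O(n^{1-\gamma})$ such stages. ∎

### Steep stages

**(5.7) LEMMA.** *Suppose $n$ is large, $D\le\theta\Lambda$ and $\Lambda\ge n^\gamma$. Then any $x$ that the rule may choose at stage $n$ has $|m(x)|\le C$.*

*Proof.* By (5.3) and (5.4), there is an interval $J=[-C_1L/\Lambda,\,C_1L/\Lambda]$, with $C_1\ge1$, that contains a zero $z$ of $m$ and outside which $w\le n^{-2}$. By (2.4), $I_n(z)\ge c/n$, while $I_n\le Cn^{-2}$ off $J$. So $x\in J$. For large $n$, the doubled interval $2J$ lies in $\mathcal X$, and $m'\asymp\Lambda$ on it, by (5.1).

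By (5.3), $\sum w_ix_i^2\le CL$. Let $d^2=\operatorname{Var}_n\langle g,\psi\rangle$. Taking $v=\psi$ in (2.2) gives $d^2\ge c/L$. Thus $(L/\Lambda)^\beta=o(d)$. From (5.1) and (2.3b),
$$\operatorname{Var}_n(g(x')-g(z))\asymp(x'-z)^2d^2\quad\text{for }x'\in2J.$$

Let $S=\sup I_n$. We have $w\asymp1$ at $z$ and at $z+1/\Lambda$. So $\operatorname{Var}_ng(z)\le CS$ and $d^2\le C\Lambda^2S$. Since $\Lambda|x-z|\asymp|m(x)|$,
$$\kappa S\le I_n(x)\le Ce^{-|m(x)|}(1+m(x)^2)S.$$
This bounds $|m(x)|$. ∎

Call stage $t$ *good* if it satisfies the hypotheses of (5.7) and $x_{t+1}$ is chosen by the rule. At a good stage, both responses have forecast probability at least $c$, by (2.3c). So $F_{t+1}-F_t\ge2c_1$, for a constant $c_1>0$.

**(5.8) LEMMA.** *Suppose $n$ is large, $D\le\Lambda$ and $F_n\ge c_1n$. Then*
$$|m(0)|\le C,\qquad\operatorname{Var}_ng(0)\le C/n,\qquad\sum_{i\le n}|x_i|e^{-C\Lambda|x_i|}\le C\Lambda.$$

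*Proof.* By (3.1), $\sum r_i\ge cn$. By (5.3), $|\sum s_ir_i|\le C\sqrt n$. So the sum of the $r_i$ over successes is at least $cn$, and likewise over failures.

Points with $|x_i|>C_2/\Lambda$ contribute at most $C\Lambda^2/C_2\le Cn/C_2$. Choose $C_2$ so large that both lower bounds survive, with a smaller $c$, when these points are removed. Among the remaining points there is then a success with $r_i\ge c$, and so with $m(x_i)\le C$. There is likewise a failure with $m(x_i)\ge-C$. Since $|m'|\le C\Lambda$, the first claim follows.

Now $r_i\ge cw_i\ge ce^{-C\Lambda|x_i|}$ for every $i$, and (5.3) gives the third claim.

There are at least $cn$ points with $|x_i|\le C_2/\Lambda$. They have $w_i\ge c$, and their $|x_i|$ sum to at most $C\Lambda$. Give them equal coefficients, with sum 1, in (2.2). This shows that $\operatorname{Var}_ng(0)\le C(\Lambda^2/n^2+1/n)\le C/n$. ∎

**(5.9) LEMMA.** *Suppose $n$ is large, $D_n\le\theta\Lambda_n$, and at most $n/8$ of the stages $t<n$ fail to be good. Then*
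$$\Lambda_n\ge c\sqrt n,\qquad\operatorname{sgn}(x)\,m_n(x)\ge c\sqrt n\,|x|-C\ \text{ on }\mathcal X,$$
*and any $x$ that the rule may choose at stage $n$ has $|x|\le C/\sqrt n$.*

*Proof.* We have $F_t\ge c_1t$ for $n/2\le t\le n$. Let $\mathcal T$ be the set of good stages in $[n/2,n)$. It has at least $n/4$ elements. Lemma (5.8) applies at $n$ and at every $t\in\mathcal T$. In view of (5.4) and (5.7), it is enough to prove that $\Lambda_n\ge c\sqrt n$.

*Step 1: $\Lambda_t\le C\Lambda_n$ for $t\in\mathcal T$.* At stage $t$, (5.4) and (5.8) give $\operatorname{sgn}(x)m_t(x)\ge c\Lambda_t|x|-C$. Wrong responses make negative contributions to $m_t'(0)=\sum s_ir_i\psi(x_i)$. Hence
$$c\Lambda_t\le m_t'(0)\le C\sum_{i\le t}|x_i|e^{-c\Lambda_t|x_i|}.$$
If $\Lambda_t/\Lambda_n$ exceeds a suitable constant, the last sum is at most $C\Lambda_n$, by (5.8) at stage $n$. In either case $\Lambda_t\le C\Lambda_n$.

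*Step 2: there is a constant $\varepsilon\in(0,1)$ such that, if $t\in\mathcal T$ and $\Lambda_t\le\varepsilon\sqrt t$, then*
$$n^{-1/2}\le|x_{t+1}|\le C/\Lambda_t.$$
The upper bound follows from (5.7). For the lower bound, note that $w(x)\le Ce^{-c\Lambda_t|x|}$ at stage $t$. Together with (5.3), this gives
$$\sum w_ix_i^2\le\Big(\sum w_i|x_i|\sum w_i|x_i|^3\Big)^{1/2}\le C\sqrt t/\Lambda_t.$$
Take $v=\psi$ in (2.2):
$$\operatorname{Var}_t\big(g(1/\Lambda_t)-g(0)\big)\ge\frac c{\Lambda_t\sqrt t}\ge\frac c{\varepsilon t}.$$
Since $w\asymp1$ at both points, $\sup I_t\ge c/(\varepsilon t)$. But (5.8) and (2.3b) give $I_t(x)\le C(1/t+x^2)$. If $\varepsilon$ is small, the rule forces $x_{t+1}^2\ge1/t$.

*Step 3.* If some $t\in\mathcal T$ has $\Lambda_t>\varepsilon\sqrt t$, then Step 1 finishes the proof. Otherwise Step 2 applies throughout $\mathcal T$. Let $\mathcal T_j$ be the set of $t\in\mathcal T$ with $2^j\le\Lambda_t<2^{j+1}$. Apply the third bound of (5.8) at the last stage in $\mathcal T_j$. Each earlier stage in $\mathcal T_j$ contributes at least $cn^{-1/2}$ to that sum. So $|\mathcal T_j|\le C2^j\sqrt n$. By Step 1, only $j$ with $2^j\le C\Lambda_n$ occur. Summing over $j$ gives $n/4\le C\Lambda_n\sqrt n$. ∎

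### Completing the argument

Condition on the coin tosses in (1.4). By Chernoff's bound and Borel–Cantelli, we may suppose that only $o(\sqrt n)$ of the first $n$ covariates are random. By (5.6), there is an $N_0$ such that the hypotheses of (5.9) hold whenever $n\ge N_0$ and the first $n$ responses are right.

Generate the responses from independent uniform variables $U_i$, so that response $i$ is wrong exactly when $U_i$ is less than its conditional probability of being wrong. Take $N\ge16N_0$ large, and consider two events:

- $\Omega_1$: the first $N$ responses are right.
- $\Omega_2$: for every $t>N$, at most $2\eta t$ indices $i\in(N,t]$ have $U_i<\eta$.

The first has positive probability, because $f<1$ to the left of 0 and $f>0$ to the right. The second is independent of the first. By the strong law, its probability tends to 1 as $N\to\infty$.

On $\Omega_1\cap\Omega_2$, we claim that the hypotheses of (5.9) hold for all $n\ge N_0$. This is known for $n\le N$. Let $n>N$, and assume the claim at stages $N_0,\dots,n-1$. Each of these stages is good unless the next covariate is random. So at most $N_0+o(\sqrt n)\le n/8$ stages are not good.

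If $N<i\le n$ and $x_i$ is chosen by the rule, then $|x_i|\le C/\sqrt i<\delta$. That response can be wrong only if $U_i<\eta$. On $\Omega_2$, the $j$th such index is at least $j/(2\eta)$. Therefore
$$D_n\le o(\sqrt n)+C\sum_{j\le2\eta n}(2\eta/j)^{1/2}\le o(\sqrt n)+C\eta\sqrt n.$$
By (2.3d), $\Lambda_n\ge c\sqrt{n-1}-C$. So $D_n\le\theta\Lambda_n$, provided $N$ is large and $\eta$ is below a bound depending only on $k$ and $\kappa$. This proves the claim.

Lemma (5.9) now gives the assertion about the covariates. With (2.3c), it also gives
$$E_n|h(x)-1\{x>0\}|\le Ce^{-c\sqrt n|x|}.$$
Integration over $x$ proves Theorem (1.6). ∎

**(5.10) COROLLARY.** *Let $\mathcal X=[0,1]$, and suppose the pure rule is used, with deterministic choices. For every $\varepsilon\in(0,1)$, there is a step function $f$ with $0<f<1$ such that $\lim\|E_nh-f\|_1\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

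*Proof.* Take $a=1/2$ and $\delta=\varepsilon/8$. Choose $N$ as above, with $P(\Omega_2)\ge1-\varepsilon/2$; this choice does not involve $f$. On $\Omega_1$, the first $N$ covariates lie in a fixed finite set. Cover that set and $(a-\delta,a+\delta)$ by finitely many intervals, of total length at most $\varepsilon/2$.

Put $\varepsilon'=\min(\eta,\varepsilon/2N)$. Let $f$ differ from $1_{(a,1]}$ by $\varepsilon'$ on these intervals, and by $1-\varepsilon'$ elsewhere. Then $P(\Omega_1)\ge1-\varepsilon/2$ and $\|f-1_{(a,1]}\|_1\ge1-\varepsilon$. ∎

## 6. The proof of Theorem (1.7)

Fix $x_*\in(a,b)$. For $x<x_*$, define
$$G(x)=\int_1^\infty\frac{k(x-z)}{k(x_*-z)}\,dz=\frac{\rho^2\,k(x-1)}{k(x_*-1)\,(x_*-x)}.$$
Let $\mathcal G=\{u+\lambda G:\ u\in H,\ \lambda>0\}$, restricted to $A$. These functions are real-analytic, and they are dense in $C(A)$. Fix $g_0=u_0+\lambda G$. In this section, constants may also depend on $a,b,x_*,u_0,\lambda$ and $\delta$. We may assume $\delta<1$.

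Truncate the integral at $z_n=\rho\sqrt L/2$, and put
$$\phi=u_0+\lambda\int_1^{z_n}\frac{k_z}{k(x_*-z)}\,dz\in H.$$
The integrand in $G$ equals $\exp\{(x-x_*)z/\rho^2\}$, up to bounded factors. Also $\exp(z_n^2/2\rho^2)=n^{1/8}$. For large $n$, therefore,
$$\|\phi\|\le n^{1/4},\qquad\sup_A|g_0-\phi|\le e^{-c\sqrt L},\qquad\inf_B\phi\ge e^{c\sqrt L}.\tag{6.1}$$

Let $\sum'$ denote summation over those $i\le n$ with $x_i\in A$. Put
$$V=V_n=\mathrm{Id}+{\sum}'k_{x_i}\otimes k_{x_i},\qquad\xi={\sum}'(y_i-f(x_i))k_{x_i}.$$
Write $\|u\|_V^2=\langle u,Vu\rangle$ and $\|u\|_*^2=\langle u,V^{-1}u\rangle$. Let
$$q_n(x)=\|k_x\|_*^2=\max\{u(x)^2:\|u\|_V\le1\}.$$
This decreases with $n$.

Three devices below come from the bandit literature: the mixture martingale [1], the secant linearization of $\sigma$ [10], and the determinant bound for greedy designs [19].

**(6.2) LEMMA.** *With probability tending to 1 as $N\to\infty$:*

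(a) $\sup_Aq_N\le C(\log N)^2/N$;

(b) $\|\xi\|_*\le CL$ *for all $n\ge N$;*

(c) *for all $n\ge N$, at most $n^{1-\delta/2}$ of the covariates $x_{N+1},\dots,x_n$ are random.*

*Proof.* For (a), let $\|u\|_V\le1$ at stage $N$, and put $S=\sup_A|u|$. We may suppose $S\ge1/N$. By (3.2c), $|u|\ge S/2$ on a subinterval of $A$ of length $c/(\log N)^2$. The empirical distribution function has uniform error $O_P(N^{-1/2})$. So, with probability tending to 1, every such interval holds at least $cN/(\log N)^2$ covariates. Hence $S^2\le C(\log N)^2/N$.

For each fixed $g$, Hoeffding's lemma shows that
$$\exp\Big({\sum}'\big[(y_i-f(x_i))g(x_i)-\tfrac12g(x_i)^2\big]\Big)$$
is a supermartingale. Its average over the prior is $(\det V)^{-1/2}\exp(\|\xi\|_*^2/2)$. With probability at least $1-1/N$, this average never exceeds $N$. Claim (b) follows from (3.2a).

Claim (c) follows from Markov's inequality along powers of 2. ∎

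We work on the event in (6.2), and prove the following by induction on $n\ge N$.

(6.3) Up to and including $x_n$, the rule has chosen no point of $B$; and $\sup_Aq_n\le L^3/n$.

**(6.4) PROPOSITION.** *If $N$ is large and (6.3) holds at $n$, then $|m|\le C$ on $A$, and $m\ge e^{c\sqrt L}$ on $B$.*

*Proof.* All $o(1)$ terms below are uniform in the data. By (3.2b),
$$\sup_{[0,1]}q_n\le n^{-1+o(1)}.\tag{6.5}$$

Since $|\sigma''|\le\sigma'$, Taylor's formula and Section 2 give $|E_nh(x_i)-\sigma(m(x_i))|\le Cw_iQ_w(k_{x_i})$. These errors have a small sum:
$$\sum w_iQ_w(k_{x_i})=\operatorname{tr}(\mathrm{Id}-T_w^{-1})\le\log\det T_w\le CL^2.$$

Let $M=\sup_A|m|$. For $x_i\in A$, let $\omega_i$ be the average of $\sigma'$ between $g_0(x_i)$ and $m(x_i)$. Since $g_0$ is bounded, $c/(1+M)\le\omega_i\le1/4$. Put $T=\mathrm{Id}+\sum'\omega_ik_{x_i}\otimes k_{x_i}$. Then (2.3a) can be written as
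$$Tm={\sum}'\omega_ig_0(x_i)k_{x_i}+\xi+\zeta.\tag{6.6}$$
Here $\zeta$ collects the Taylor errors and the terms with $x_i\in B$. By (6.2c) and (6.3), it is a combination of the $k_{x_i}$ whose coefficients have absolute sum $O(n^{1-\delta/2})$. So (6.2b) and (6.5) give
$$\|\xi+\zeta\|_*\le n^{(1-\delta)/2+o(1)}.\tag{6.7}$$

*The interval $A$.* From (6.6),
$$T(m-\phi)=-\phi+{\sum}'\omega_i(g_0-\phi)(x_i)k_{x_i}+\xi+\zeta.$$
Now $T\ge cV/(1+M)$, and $\|\sum'\alpha_ik_{x_i}\|_*^2\le\sum'\alpha_i^2$. By (6.1) and (6.7),
$$\|m-\phi\|_V\le C(1+M)\big(n^{1/4}+\sqrt n\,e^{-c\sqrt L}+n^{(1-\delta)/2+o(1)}\big).$$
Multiply by $(L^3/n)^{1/2}$ and use (6.3), to get $\sup_A|m-\phi|\le(1+M)\,o(1)$. Since $\phi$ is bounded on $A$, it follows that $M\le C$. In particular, $T\ge cV$.

*The interval $B$.* For $u\in H$,
$$T^{-1}{\sum}'\omega_iu(x_i)k_{x_i}=u-T^{-1}u.$$
In (6.6), split $g_0$ into $\phi$ and the tail of the integral. For $x\in B$, this gives
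$$m(x)=\phi(x)+\langle k_x,T^{-1}(\xi+\zeta-\phi)\rangle+\lambda\int_{z_n}^\infty\frac{k(x-z)-\langle k_x,T^{-1}k_z\rangle}{k(x_*-z)}\,dz.$$
The integral converges, because its numerator is a finite combination of the functions $k(x_i-z)$ with $x_i\in A$. It is nonnegative by (3.3). The middle term has absolute value at most
$$C\sqrt{q_n(x)}\,\big(\|\xi+\zeta\|_*+\|\phi\|\big)=o(1).$$
So $m\ge\phi-o(1)$ on $B$, and (6.1) applies. ∎

We can now carry out the induction. Suppose (6.3) holds at $n$. By (6.4), $w\asymp1$ on $A$ and $w\le n^{-2}$ on $B$. Hence $cV\le T_w\le CV$, and (2.4) gives
$$I_n\asymp q_n\ge c/n\ \text{ on }A,\qquad I_n\le Cn^{-2}\ \text{ on }B.$$
If the rule chooses $x_{n+1}$, then
$$x_{n+1}\in A\qquad\text{and}\qquad q_n(x_{n+1})\ge c\sup_Aq_n.\tag{6.8}$$
Thus the first part of (6.3) passes from each stage to the next.

For $N\le n\le2N$, the second part follows from (6.2a) and monotonicity. Let $n>2N$, and assume (6.3) at stages $N,\dots,n-1$. By (6.2c), the rule chooses $x_i$ for at least $n/4$ indices $i\in(n/2,n]$. By (6.8), each such choice raises $\log\det V$ by
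$$\log(1+q_{i-1}(x_i))\ge c\sup_Aq_n.$$
Comparison with (3.2a) gives $\sup_Aq_n\le CL^2/n\le L^3/n$. The induction is complete.

So the rule never chooses a point of $B$. Finally, (2.3c) and (6.4) give
$$\sup_B\,(1-E_nh)\le C\exp\big(-e^{c\sqrt{\log n}}\big)\to0.$$
This proves Theorem (1.7). ∎
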